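\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Dc}{\mathcal D}
\newcommand{\sB}{\mathsf B}
\newcommand{\sE}{\mathsf E}
\newcommand{\sH}{\mathsf H}
\newcommand{\sM}{\mathsf M}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sS}{\mathsf S}
\newcommand{\sU}{\mathsf U}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\op}{\mathrm{op}}
\newcommand{\BMO}{\mathrm{BMO}}
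\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short proof of Riccati convergence for heterogeneous
linear--quadratic mean-field control with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ahmed's theorem that the stochastic Riccati system of $N$ heterogeneous linear--quadratic agents with common noise converges, with its martingale integrands, to the continuum system. We assume bounded local coefficients and limiting kernels, a coercive control weight, $L^2$ consistency of the data, and a mixed-norm consistency of the common-noise coefficient. We treat the local and interaction components as one element of an algebra of multipliers and kernels. The two systems then have the same drivers, up to a linear map that transfers the diagonal cells of a kernel to the multiplier. Convergence follows from a product rule, an operator bound on the finite Riccati matrix, and the energy estimate for backward equations. The argument gives $S^\infty\times\BMO$ bounds, needs neither Lipschitz regularity in the label nor Ahmed's additional spatial hypotheses on the limiting solution, and removes the diagonal-band modulus from the rate. Under a conditional moment assumption, optimal states, controls and initial values converge at the same rate, up to the error in the initial conditions.
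\end{abstract}

\section{Introduction}

A linear--quadratic control problem with random coefficients is solved by a backward stochastic Riccati equation; see \cite{Bismut,Tang}. For a continuum of non-exchangeable agents, the quadratic part of the value has a local component $K(u)$ and an interaction component $\bar K(u,v)$, where $u,v\in[0,1]$ are labels. The corresponding equations were solved by De Crescenzo, de Feo and Pham \cite{DDP} without common noise, and by de Feo and Mekkaoui \cite{DM} with common noise.

Several works relate such continuum models to finite populations. Huang and Yang \cite{HY} rescale the large Riccati equation of an exchangeable population. Graphon approximations are developed by Gao and Caines \cite{GC} for deterministic networks, by Dunyak and Caines \cite{DC} for additive Q-noise, and by Xu, Gou and Huang \cite{XGH} for correlated noises. Cao and Lauri\`ere \cite{CL} use forward--backward equations.

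The closest work is that of Ahmed \cite{Ahmed}, who allows coefficients adapted to the common noise. The main result there, \cite[Theorem~8.23]{Ahmed}, bounds the $S^2\times H^2$ distance between the finite and continuum backward systems by a multiple of
\begin{equation}\label{eq:rates}
r_N=\epsilon_N+d_N^{\rm diag},
\qquad\text{where}\qquad
\epsilon_N:=\eta_N+N^{-1/2}+\varepsilon_N^{\rm ker}+\varepsilon_N^\Sigma .
\end{equation}
Here $\eta_N,\varepsilon_N^{\rm ker},\varepsilon_N^\Sigma$ measure errors in the data, and $d_N^{\rm diag}$ measures the limiting solution near the diagonal. That proof, the only one we know, treats diagonal and off-diagonal blocks separately. It computes and estimates a diagonal remainder, proves uniform Hilbert--Schmidt and BMO bounds for the finite system, establishes the convergence of $K^N$ first, and then compares the other drivers term by term.

Our \textbf{main contributions} are the following.
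\begin{enumerate}
\item We reprove this theorem with $(K,\bar K)$ as a single unknown. Its finite equation is the continuum equation composed with a bounded linear map $\pi_N$. We only need $\pi_N$ to be close to the identity on the \emph{limiting} driver and terminal value. Thus no remainder is computed, and the only a priori estimate on the finite system is an operator bound.

\item We show that the limiting fields $\bar K$ and $Y$ are bounded. This makes every constant deterministic, so that one product rule and one energy estimate suffice. It also proves the hypothesis (A-row/col) of \cite{Ahmed} and shows that $d_N^{\rm diag}=O(N^{-1/2})$. We obtain the rate $\epsilon_N$ in $S^\infty\times\BMO$ (Theorem~\ref{thm:main}).

\item Under the coupling and moment hypotheses of \cite{Ahmed}, we recover the convergence of optimal states, controls and initial values. The localization used there, and the resulting loss of rate, are no longer needed (Theorem~\ref{thm:states}).
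\end{enumerate}

All these statements are made under Assumption~\ref{ass:main} (boundedness, coercivity and consistency), which is part of the hypotheses of \cite{Ahmed}. They concern solutions in the classes used there. We use none of the comparison lemmas of \cite{Ahmed}, and we do not revisit its results on well-posedness or decentralized strategies.

Several ingredients are borrowed. From \cite{Ahmed} we take the scaling, the use of an operator bound on the finite matrix, the order of the splittings in Lemma~\ref{lem:product}, the use of labelwise BMO bounds for the common-noise term, and the cellwise coupling. Appendix~F of that paper already observes that the off-diagonal and linear drivers have the continuum form. The algebra of multipliers and kernels is familiar in control theory \cite{Peet}, its composition formulas appear in \cite{DM}, and Riccati equations in Banach algebras are studied in \cite{CS}. Testing consistency only on the limit is the classical device of \cite{LR}, and the energy estimate is standard \cite{EPQ}.

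Section~\ref{sec:notations} fixes the notation. Sections~\ref{sec:continuum} and~\ref{sec:finite} state the two problems and their backward systems. Section~\ref{sec:convergence} contains the whole proof of the main theorem, and Section~\ref{sec:states} treats trajectories and values.

\section{Notations and functional framework}\label{sec:notations}

\begin{itemize}
\item Let $I=[0,1]$. A \emph{field} is a function on $I$ and a \emph{kernel} is a function on $I^2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for Lebesgue norms in the labels, and $\langle\cdot,\cdot\rangle$ for the $L^2$ scalar product. The norm of an operator is $\|\cdot\|$. Set
\[
(T_Gy)(u)=\int_IG(u,v)y(v)\,dv,\qquad
(G\circ L)(u,v)=\int_IG(u,w)L(w,v)\,dw,
\]
and $G^\dagger(u,v)=G(v,u)^\top$. Then $\|T_G\|\le\|G\|_2$, and
\begin{equation}\label{eq:rows}
\|(G\circ L)(u,\cdot)\|_2\le\|G(u,\cdot)\|_2\|T_L\|,\qquad
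|(G\circ L)(u,v)|\le\|G(u,\cdot)\|_2\|L(\cdot,v)\|_2 .
\end{equation}
The first inequality comes from applying $T_L^*$ to the rows of $G(u,\cdot)$. It gives $\|G\circ L\|_2\le\|G\|_2\|T_L\|$ and, by taking adjoints, $\|G\circ L\|_2\le\|T_G\|\|L\|_2$.

\item A \emph{pair} $\sM=(a,G)$ consists of a square-integrable matrix field and a square-integrable kernel of the same size. It acts on vector fields by $\sM y=ay+T_Gy$. Adjoints and products are those of the associated operators:
\[
(a,G)^*=(a^\top,G^\dagger),\qquad
(a,G)(b,L)=(ab,\ aL+Gb+G\circ L),
\]
where $(aL)(u,v)=a(u)L(u,v)$ and $(Gb)(u,v)=G(u,v)b(v)$. A multiplier $a$ is identified with $(a,0)$.

\item We also view a pair as a Hilbert-space-valued field $\sM(u)=(a(u),G(u,\cdot))$, with $|\sM(u)|^2=|a(u)|^2+\|G(u,\cdot)\|_2^2$. We use three norms:
\[
\|\sM\|_2^2=\|a\|_2^2+\|G\|_2^2,\qquad
\|\sM\|_\op=\|a\|_\infty+\|T_G\|,\qquad
\|\sM\|_\infty=\|a\|_\infty+\|G\|_\infty .
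\]
All are invariant under $*$. The first is the Hilbert norm in which pair-valued processes are measured. The other two are submultiplicative, and $\|\sM\|_\op\le\|\sM\|_\infty$. Moreover,
\begin{equation}\label{eq:action}
\|\sM y\|_2\le\|\sM\|_\op\|y\|_2,\qquad
|(\sM y)(u)|\le|\sM(u)|\,\big(|y(u)|+\|y\|_2\big).
\end{equation}

\item Let $h=1/N$, $I_i=((i-1)h,ih]$ and $\Dc_N=\bigcup_iI_i\times I_i$, a set of measure $h$. Families $(x_i)$ and $(G_{ij})$ are identified with step fields and step kernels, so that $\langle x,y\rangle=h\sum_ix_i^\top y_i$. A step pair acts on step fields through the block matrix
\[
[\sM]_{ij}=\delta_{ij}a_i+hG_{ij}.
\]
We have $[\sM\sS]=[\sM][\sS]$, $[\sM^*]=[\sM]^\top$ and $\|[\sM]\|\le\|\sM\|_\op$. Also $\|[(0,G)]\|=\|T_G\|$, since $T_G$ vanishes on the orthogonal complement of the step fields.

\item The common noise $W^0$ is a $d_0$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\Fc_t^0)$, and $\E_\tau=\E[\,\cdot\mid\Fc^0_\tau]$. For processes in a separable Hilbert space, $S^2$ consists of the continuous adapted $X$ with $\E\sup_t\|X_t\|^2<\infty$, and $H^2$ of the progressive $Z$ with $\E\int_0^T\|Z_t\|^2dt<\infty$. With $\tau$ ranging over stopping times in $[0,T]$, set
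\[
\|X\|_{S^\infty}=\esssup_\omega\sup_t\|X_t\|,\qquad
\|Z\|_\BMO^2=\sup_\tau\,\esssup_\omega\,\E_\tau\int_\tau^T\|Z_t\|^2dt .
\]
Martingale integrands have $d_0$ components. Squared norms and products are summed over these components; for example, $\sZ\Sigma^0=\sum_k\sZ^k\Sigma^{0,k}$.

\item We write $x\lesssim y$ if $x\le cy$ for a deterministic constant $c$ independent of $N$, time and the labels. Inequalities involving coefficients hold almost everywhere, and time is usually omitted. Finally, $\Delta$ means ``finite minus continuum'': $\Delta B=B^N-B$, $\Delta(\sM y)=\sM^Ny^N-\sM y$, and so on.
\end{itemize}

\section{The continuum problem and its backward system}\label{sec:continuum}

The data are the local coefficients $A,B,C,D,E,F,\Sigma^0,\iota,R,Q,H$, which are fields, and the kernels $G^B,G^E,G^Q,G^H$. They are jointly measurable and $(\Fc^0_t)$-progressive, except for $H$ and $G^H$, which are $\Fc_T^0$-measurable. An agent with uniform label $U$, private Brownian motion $W$ and control $\alpha_t\in\R^m$ has state $X_t\in\R^d$ given by
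\begin{equation}\label{eq:state}
dX=(A+BX+T_{G^B}\bar X+C\alpha)\,dt+(D+EX+T_{G^E}\bar X+F\alpha)\,dW+\Sigma^0dW^0 .
\end{equation}
Here $U,W,W^0$ are independent, $\bar X_t(u)=\E[X_t\mid\Fc_t^0,U=u]$, and all fields are evaluated at $U$. The cost is
\[
\E\Big[\int_0^T\!\big(X^\top QX+\bar X^\top T_{G^Q}\bar X+(\alpha+\iota)^\top R(\alpha+\iota)\big)dt
+X_T^\top HX_T+\bar X_T^\top T_{G^H}\bar X_T\Big].
\]

\paragraph{Backward system.}
We group the data and the unknowns into the pairs
\[
\begin{gathered}
\sB=(B,G^B),\qquad\sE=(E,G^E),\qquad\sQ=(Q,G^Q),\qquad\sH=(H,G^H),\\
\sP=(K,\bar K),\qquad\sZ=(Z^K,Z^{\bar K}).
\end{gathered}
\]
The fields $C,F,R,K$ are multipliers. The fields $A,D,\iota,Y$ and the columns of $\Sigma^0$ are vector fields, on which pairs act. Define the gains
\begin{equation}\label{eq:gains}
O=R+F^\top KF,\qquad
\sU=C^\top\sP+F^\top K\sE,\qquad
\Gamma=C^\top Y+F^\top KD+R\iota,
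\end{equation}
and the drivers
\begin{equation}\label{eq:drivers}
\begin{aligned}
\Psi&=\sQ+\sB^*\sP+\sP\sB+\sE^*K\sE-\sU^*O^{-1}\sU,\\
f&=\sP A+\sB^*Y+\sE^*KD-\sU^*O^{-1}\Gamma+\sZ\Sigma^0,\\
\ell&=2\langle A,Y\rangle+\langle D,KD\rangle+\langle\Sigma^0,\sP\Sigma^0\rangle
+\langle\iota,R\iota\rangle-\langle\Gamma,O^{-1}\Gamma\rangle+2\langle Z^Y,\Sigma^0\rangle .
\end{aligned}
\end{equation}
The continuum system is
\begin{equation}\label{eq:continuum}
\begin{aligned}
d\sP&=-\Psi\,dt+\sZ\,dW^0,&\qquad\sP_T&=\sH,\\
dY&=-f\,dt+Z^YdW^0,&Y_T&=0,\\
d\lambda&=-\ell\,dt+Z^\lambda dW^0,&\lambda_T&=0 .
\end{aligned}
\end{equation}
This is the system of \cite[Section~6]{Ahmed}. The two components of $\sU$ are called $U$ and $V$ there, and the two components of the first line are the equations for $K$ and $\bar K$.

\begin{Definition}\label{def:continuum}
A \emph{solution} of \eqref{eq:continuum} has $(\sP,\sZ)$ and $(Y,Z^Y)$ in $S^2\times H^2$, with $\sP=\sP^*$, $K\succeq0$ and $\|\sP\|_\op$ essentially bounded. The process $\lambda$ is continuous and of class~(D), and $Z^\lambda$ is locally square-integrable.
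\end{Definition}

\section{The finite-$N$ problem and its backward system}\label{sec:finite}

The finite data carry a superscript $N$. They are step fields and step kernels with the same measurability as above. Agent $i$ follows \eqref{eq:state} with these data evaluated on $I_i$, with its own Brownian motion $W^i$, and with $\bar X$ replaced by the step field $X^N$ of all states. The planner minimizes the average of the corresponding costs.

Let $\mathbf e_r$ be the projection of $(\R^d)^N$ onto its $r$-th block. The coefficients of this problem in $\R^{Nd}$ are $A^N,\Sigma^{0,N},\iota^N$ and
\[
\begin{gathered}
\mathbf B=[\sB^N],\quad\mathbf C=[C^N],\quad
\mathbf D^r=\mathbf e_rD^N,\quad\mathbf E^r=\mathbf e_r[\sE^N],\quad\mathbf F^r=\mathbf e_r[F^N],\\
\mathbf Q=h[\sQ^N],\quad\mathbf H=h[\sH^N],\quad\mathbf R=h[R^N].
\end{gathered}
\]

\paragraph{Backward system.}
The gains are
\[
\begin{gathered}
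\mathcal O=\mathbf R+\sum_r(\mathbf F^r)^\top P^N\mathbf F^r,\qquad
\mathcal U=\mathbf C^\top P^N+\sum_r(\mathbf F^r)^\top P^N\mathbf E^r,\\
\boldsymbol\Gamma=\mathbf C^\top p^N+\sum_r(\mathbf F^r)^\top P^N\mathbf D^r+\mathbf R\iota^N .
\end{gathered}
\]
With a dot for the unweighted Euclidean or Frobenius product, the system of \cite[Section~7]{Ahmed} reads
\begin{equation}\label{eq:finite}
\begin{aligned}
dP^N={}&-\Big(\mathbf Q+\mathbf B^\top P^N+P^N\mathbf B+\sum_r(\mathbf E^r)^\top P^N\mathbf E^r
-\mathcal U^\top\mathcal O^{-1}\mathcal U\Big)dt+Z^{P,N}dW^0,\\
dp^N={}&-\Big(P^NA^N+\mathbf B^\top p^N+\sum_r(\mathbf E^r)^\top P^N\mathbf D^r
-\mathcal U^\top\mathcal O^{-1}\boldsymbol\Gamma\\
&\qquad+Z^{P,N}\Sigma^{0,N}\Big)dt+Z^{p,N}dW^0,\\
dq^N={}&-\Big(2A^N\cdot p^N+\sum_r\mathbf D^r\cdot P^N\mathbf D^r
+\Sigma^{0,N}\cdot P^N\Sigma^{0,N}+\iota^N\cdot\mathbf R\iota^N\\
&\qquad-\boldsymbol\Gamma\cdot\mathcal O^{-1}\boldsymbol\Gamma
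+2Z^{p,N}\cdot\Sigma^{0,N}\Big)dt+Z^{q,N}dW^0,
\end{aligned}
\end{equation}
with $P^N_T=\mathbf H$, $p_T^N=0$ and $q_T^N=0$.

\begin{Definition}\label{def:finite}
A \emph{solution} of \eqref{eq:finite} has $(P^N,Z^{P,N})$ and $(p^N,Z^{p,N})$ in $S^2\times H^2$, with $P^N$ symmetric, non-negative and bounded by a constant that may depend on $N$. The process $q^N$ is continuous and of class~(D), and $Z^{q,N}$ is locally square-integrable.
\end{Definition}

\begin{Remark}
Definitions~\ref{def:continuum} and~\ref{def:finite} are the classes within which \cite{Ahmed} asserts existence and uniqueness for non-negative costs; see also \cite{DM,Tang}. They specify the objects that the convergence theorem compares. We fix such solutions and use nothing else about them.
\end{Remark}

\section{Discrete-to-continuum convergence}\label{sec:convergence}

We first put the finite system in the form \eqref{eq:continuum}. We then bound the finite solution in $\|\cdot\|_\op$ and the limit in $\|\cdot\|_\infty$. These are the two bounds required by the product rule that concludes the proof.

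\subsection{Assumptions and embeddings}

\begin{Assumption}\label{ass:main}
There are deterministic sequences $\eta_N,\varepsilon_N^{\rm ker},\varepsilon_N^\Sigma\ge0$, tending to zero, such that the following hold.
\begin{enumerate}
\item[(i)] The local coefficients of both models and the continuum kernels are bounded by a deterministic constant independent of $N$. In both models $\sQ,\sH,R$ are self-adjoint, and $R,R^N\succeq c_R\Id$ for a constant $c_R>0$.
\item[(ii)] We have $\|\Delta a\|_2\le\eta_N+\sqrt h$ for $a\in\{A,B,C,D,E,F,\iota,R,Q,H\}$, and $\|\Delta G\|_2\le\varepsilon_N^{\rm ker}$ for $G\in\{G^B,G^E,G^Q,G^H\}$.
\item[(iii)] The deterministic field $\sigma_N(u)=\esssup_{(t,\omega)}|\Delta\Sigma^0_t(u)|$ satisfies $\|\sigma_N\|_2\le\varepsilon_N^\Sigma$.
\end{enumerate}
\end{Assumption}

These conditions are contained in the standing hypotheses and Assumption~8.3 of \cite{Ahmed}. They are in force from now on. With $\epsilon_N$ as in \eqref{eq:rates}, they give
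\begin{equation}\label{eq:data}
\|\sM^N\|_\op+\|\sM\|_\infty\lesssim1,\qquad\|\Delta\sM\|_2\lesssim\epsilon_N,
\qquad\sM\in\{\sB,\sE,\sQ,\sH,C,F,R\}.
\end{equation}
The finite kernels need not be bounded pointwise uniformly in $N$.

Every block matrix equals $[\sM]$ for exactly one step pair $\sM$ whose kernel vanishes on $\Dc_N$. We call such a step pair \emph{reduced}.

\begin{Definition}\label{def:embedding}
Let $\sP^N=(K^N,\bar K^N)$ and $\sZ^N=(Z^{K,N},Z^{\bar K,N})$ be the reduced pairs with $P^N=h[\sP^N]$ and $Z^{P,N}=h[\sZ^N]$. Set $Y^N=p^N/h$, $Z^{Y,N}=Z^{p,N}/h$ and $(\lambda^N,Z^{\lambda,N})=(q^N,Z^{q,N})$. Define $O^N,\sU^N,\Gamma^N,\Psi^N,f^N,\ell^N$ by \eqref{eq:gains}--\eqref{eq:drivers}, with a superscript $N$ on every symbol.
\end{Definition}

Thus $K_i^N=P^N_{ii}/h$ and $\bar K^N_{ij}=\mathbf 1_{i\ne j}P^N_{ij}/h^2$, as in \cite{Ahmed}. For an arbitrary pair, define the linear map
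\[
\pi_N(a,G)=\Big(a+\int_I(\mathbf 1_{\Dc_N}G)(\cdot,v)\,dv,\ \ \mathbf 1_{\Dc_N^c}G\Big).
\]
If $\sM$ is a step pair, then $\pi_N\sM$ is the reduced pair with the same matrix as $\sM$. For any $\sM=(a,G)$,
\[
\|\pi_N\sM-\sM\|_2\le2\|\mathbf 1_{\Dc_N}G\|_2\le2\min\big(\|\sM\|_2,\sqrt h\,\|\sM\|_\infty\big).
\]
Writing $\pi_N\sM^N-\sM=\pi_N\Delta\sM+(\pi_N\sM-\sM)$, we deduce
\begin{equation}\label{eq:pi}
\|\pi_N\sM^N-\sM\|_2\le3\|\Delta\sM\|_2+2\sqrt h\,\|\sM\|_\infty .
\end{equation}

\begin{Proposition}[Embedded finite system]\label{prop:embedded}
We have
\[
\begin{aligned}
d\sP^N&=-\pi_N\Psi^Ndt+\sZ^NdW^0,&\qquad\sP^N_T&=\pi_N\sH^N,\\
dY^N&=-f^Ndt+Z^{Y,N}dW^0,&Y^N_T&=0,\\
d\lambda^N&=-\ell^Ndt+Z^{\lambda,N}dW^0,&\lambda^N_T&=0 .
\end{aligned}
\]
\end{Proposition}

\begin{proof}
Each sum over $r$ in Section~\ref{sec:finite} involves $P^N$ only through
$\sum_r\mathbf e_rP^N\mathbf e_r=h[K^N]$. For example,
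$\sum_r(\mathbf E^r)^\top P^N\mathbf E^r=h[\sE^N]^\top[K^N][\sE^N]$.
Since $[\,\cdot\,]$ preserves products and adjoints,
\[
\mathcal O=h[O^N],\qquad\mathcal U=h[\sU^N],\qquad\boldsymbol\Gamma=h\Gamma^N,
\]
and the three drivers in \eqref{eq:finite} are $h[\Psi^N]$, $hf^N$ and $\ell^N$. Divide the first two equations by $h$, and replace each matrix in the first by its reduced pair.
\end{proof}

\subsection{A priori bounds}

Since $K,K^N\succeq0$, we have $O,O^N\succeq c_R\Id$. Both inverses are therefore uniformly bounded.

\begin{Lemma}[Operator bound for the finite system]\label{lem:finite}
We have $\|\sP^N\|_\op\lesssim1$.
\end{Lemma}

\begin{proof}
Let $M=[\sP^N]\succeq0$, and let $\mu(t)=\esssup_\omega\sup_{s\ge t}\|M_s\|$, which is finite. The matrix $[K^N]$ is the block diagonal of $M$, so $\|[K^N]\|\le\|M\|$. Dropping the non-positive last term of $[\Psi^N]$ and using \eqref{eq:data} gives $[\Psi^N]\preceq c(1+\|M\|)\Id$. Hence
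\[
0\preceq M_t=\E_t\Big([\sH^N]+\int_t^T[\Psi^N_s]\,ds\Big)\preceq c'\Big(1+\int_t^T\mu(s)\,ds\Big)\Id,
\]
with $c,c'$ independent of $N$. By continuity of $M$, we get $\mu(t)\le c'(1+\int_t^T\mu)$, and Gronwall's lemma yields $\mu(0)\lesssim1$. Finally, $\|K^N\|_\infty\le\sqrt d\,\|M\|$ and $\|T_{\bar K^N}\|=\|M-[K^N]\|\le2\|M\|$.
\end{proof}

All other estimates on backward equations come from the next lemma. Let $\Lambda$ be $I$ or $I^2$, and let $\mathcal H_0$ be a separable Hilbert space. We call a process $\rho$ in $L^2(\Lambda;\mathcal H_0)$ \emph{labelwise BMO} if $\|\varphi\rho\|_\BMO\lesssim\|\varphi\|_2$, uniformly over bounded deterministic $\varphi:\Lambda\to\R$.

\begin{Lemma}[Energy estimate]\label{lem:energy}
Let $(X,Z)\in S^2\times H^2$ satisfy $dX=-g\,dt+Z\,dW^0$ in a separable Hilbert space $\mathcal H$.
\begin{enumerate}
\item[(i)] If $\|g\|\lesssim\|X\|+\rho$ for a progressive $\rho\ge0$, then
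\[
\|X\|_{S^\infty}+\|Z\|_\BMO\lesssim\esssup_\omega\|X_T\|+\|\rho\|_\BMO .
\]
\item[(ii)] Let $\mathcal H=L^2(\Lambda;\mathcal H_0)$. Suppose that $|X_T(x)|\lesssim1$ and $|g(x)|\lesssim1+|X(x)|+|\rho(x)|$ for a.e.\ $x\in\Lambda$, where $\rho$ is labelwise BMO. Then $\sup_t\|X_t\|_\infty\lesssim1$, and $Z$ is labelwise BMO.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By Young's inequality, $2\langle X,g\rangle\le\beta\|X\|^2+\rho^2$ for a constant $\beta\ge0$. Apply It\^o's formula to $e^{\beta t}\|X_t\|^2$. The stochastic integral is a martingale because $(X,Z)\in S^2\times H^2$. Thus, for every stopping time $\tau$,
\[
\|X_\tau\|^2+\E_\tau\int_\tau^T\|Z_t\|^2dt\le e^{\beta T}\,\E_\tau\Big(\|X_T\|^2+\int_\tau^T\rho_t^2\,dt\Big).
\]
The claim follows by continuity of $X$.

(ii) The process $(\varphi X,\varphi Z)$ has driver $\varphi g$, and $\|\varphi g\|_2\lesssim\|\varphi X\|_2+\|\varphi\|_2+\|\varphi\rho\|_2$. By (i),
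\[
\|\varphi X\|_{S^\infty}+\|\varphi Z\|_\BMO\lesssim\|\varphi\|_2
\]
uniformly in $\varphi$. Let $\varphi$ range over the countably many indicators of dyadic cubes in $\Lambda$. Almost surely, for all $t$, every dyadic average of $|X_t|^2$ is then bounded by one constant. Lebesgue's differentiation theorem concludes the proof.
\end{proof}

\begin{Lemma}[Pointwise bounds for the limit]\label{lem:limit}
We have $\|\sP\|_\infty+\|Y\|_\infty+\|Z^Y\|_\BMO\lesssim1$, and $\sZ$ is labelwise BMO on $I$.
\end{Lemma}

\begin{proof}
Let $\sU_0$ and $(a_0,G_0)$ be the values of $\sU$ and $\Psi$ when $\bar K$ is replaced by $0$. Set $(b,L)=\sB-CO^{-1}\sU_0$. These pairs involve only $K$, $O^{-1}$ and the data, so they are bounded in $\|\cdot\|_\infty$. Expanding \eqref{eq:drivers} in $\bar K$ gives $\Psi=(a_0,\bar\Psi)$, where
\begin{equation}\label{eq:kernel}
\bar\Psi=G_0+b^\top\bar K+\bar Kb+L^\dagger\circ\bar K+\bar K\circ L-\bar K\circ(CO^{-1}C^\top\bar K).
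\end{equation}

\emph{Step 1: rows of $\bar K$.} Since $\|T_{\bar K}\|\lesssim1$, the first inequality in \eqref{eq:rows} gives $\|\bar\Psi(u,\cdot)\|_2\lesssim1+\|\bar K(u,\cdot)\|_2$. Hence $|\Psi(u)|\lesssim1+|\sP(u)|$. Lemma~\ref{lem:energy}(ii) on $I$ shows that $|\sP(u)|\lesssim1$ and that $\sZ$ is labelwise BMO.

\emph{Step 2: entries of $\bar K$.} By Step~1 and symmetry, $\|\bar K(u,\cdot)\|_2+\|\bar K(\cdot,v)\|_2\lesssim1$. The second inequality in \eqref{eq:rows} now bounds the three compositions in \eqref{eq:kernel}, so $|\bar\Psi(u,v)|\lesssim1+|\bar K(u,v)|$. Lemma~\ref{lem:energy}(ii) on $I^2$ shows that $\|\bar K\|_\infty\lesssim1$ and that $Z^{\bar K}$ is labelwise BMO on $I^2$.

\emph{Step 3: the linear component.} The pairs $\sP$ and $\sU$ are now bounded in $\|\cdot\|_\infty$. By \eqref{eq:action},
\[
|f(u)|\lesssim1+|Y(u)|+\|Y\|_2+|\sZ(u)| .
\]
Taking $L^2$ norms and applying Lemma~\ref{lem:energy}(i) gives $\|Y\|_2+\|Z^Y\|_\BMO\lesssim1$. The term $\|Y\|_2$ can therefore be dropped from the display, and Lemma~\ref{lem:energy}(ii) with $\rho=\sZ$ gives $\|Y\|_\infty\lesssim1$.
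\end{proof}

\subsection{Stability and convergence of the Riccati systems}

\begin{Lemma}[Product rule]\label{lem:product}
Suppose that $\|\sM^N\|_\op+\|\sS^N\|_\op\lesssim1$ and $\|\sM\|_\infty+\|\sS\|_\infty+\|y\|_\infty\lesssim1$, and let $y^N\in L^2$. Then
\[
\|\Delta(\sM\sS)\|_2\lesssim\|\Delta\sM\|_2+\|\Delta\sS\|_2,\qquad
\|\Delta(\sM y)\|_2\lesssim\|\Delta\sM\|_2+\|\Delta y\|_2 .
\]
\end{Lemma}

\begin{proof}
For $\sM=(a,G)$ and $\sS=(b,L)$, write
\[
\begin{aligned}
\Delta(ab)&=a^N\Delta b+(\Delta a)b,&\qquad\Delta(aL)&=a^N\Delta L+(\Delta a)L,\\
\Delta(Gb)&=(\Delta G)b^N+G\,\Delta b,&\Delta(G\circ L)&=G^N\circ\Delta L+(\Delta G)\circ L .
\end{aligned}
\]
In each term, a difference is either multiplied by a bounded function or composed with a kernel of bounded operator norm. This proves the first estimate. For the second, apply the two inequalities in \eqref{eq:action} to the two terms of $\Delta(\sM y)=\sM^N\Delta y+(\Delta\sM)y$.
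\end{proof}

The hypotheses are preserved by sums, adjoints and products. The rule therefore extends to any fixed number of factors.

\begin{Theorem}[Convergence of the Riccati systems]\label{thm:main}
Under Assumption~\ref{ass:main}, solutions in the sense of Definitions~\ref{def:continuum} and~\ref{def:finite} satisfy
\begin{align}
\|\sP^N-\sP\|_{S^\infty}+\|\sZ^N-\sZ\|_\BMO&\lesssim\epsilon_N,\label{eq:T1}\\
\|Y^N-Y\|_{S^\infty}+\|Z^{Y,N}-Z^Y\|_\BMO&\lesssim\epsilon_N,\label{eq:T2}\\
\|q^N-\lambda\|_{S^\infty}+\|Z^{q,N}-Z^\lambda\|_\BMO&\lesssim\epsilon_N,\label{eq:T3}
\end{align}
where the spatial norms are $L^2$ norms and $\epsilon_N=\eta_N+N^{-1/2}+\varepsilon_N^{\rm ker}+\varepsilon_N^\Sigma$. In particular, for each $(X,Z)$ among $(K,Z^K)$, $(\bar K,Z^{\bar K})$, $(Y,Z^Y)$ and $(\lambda,Z^\lambda)$,
\begin{equation}\label{eq:source}
\E\Big[\sup_{t\le T}\|X^N_t-X_t\|_2^2+\int_0^T\|Z^N_t-Z_t\|_2^2\,dt\Big]\lesssim\epsilon_N^2\le r_N^2 .
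\end{equation}
\end{Theorem}

The four estimates \eqref{eq:source} are the conclusion of \cite[Theorem~8.23]{Ahmed}.

\begin{proof}
We subtract \eqref{eq:continuum} from the equations of Proposition~\ref{prop:embedded}.

\medskip
\noindent\emph{Step 1: the quadratic component.}
By \eqref{eq:data} and Lemmas~\ref{lem:finite} and~\ref{lem:limit}, every factor of $O$, $\sU$ and $\Psi$ satisfies the hypotheses of the product rule. Since $\Delta(O^{-1})=-(O^N)^{-1}(\Delta O)O^{-1}$, the rule gives
\begin{equation}\label{eq:gainerror}
\|\Delta(O^{-1})\|_2+\|\Delta\sU\|_2+\|\Delta\Psi\|_2\lesssim\|\Delta\sP\|_2+\epsilon_N .
\end{equation}
Moreover $\|\Psi\|_\infty+\|\sH\|_\infty\lesssim1$, so \eqref{eq:pi} yields
\[
\|\pi_N\Psi^N-\Psi\|_2\lesssim\|\Delta\sP\|_2+\epsilon_N,\qquad
\|\pi_N\sH^N-\sH\|_2\lesssim\epsilon_N .
\]
Lemma~\ref{lem:energy}(i) proves \eqref{eq:T1}. In particular, the left side of \eqref{eq:gainerror} is $\lesssim\epsilon_N$.

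\medskip
\noindent\emph{Step 2: the linear component.}
Each term of $\Gamma$ and of $f-\sZ\Sigma^0$ is a product of pairs from Step~1, applied to one of $A,D,\iota,Y$. These four limiting fields are bounded. By the product rule,
\begin{equation}\label{eq:affineerror}
\|\Delta\Gamma\|_2+\|\Delta(f-\sZ\Sigma^0)\|_2\lesssim\|\Delta Y\|_2+\epsilon_N .
\end{equation}
The remaining term is $\Delta(\sZ\Sigma^0)=(\Delta\sZ)\Sigma^{0,N}+\sZ\,\Delta\Sigma^0$. Set $\varphi_N=\sigma_N+\|\sigma_N\|_2$. This field is bounded and deterministic, and $\|\varphi_N\|_2\le2\varepsilon_N^\Sigma$. The second inequality in \eqref{eq:action} gives
\[
\|\Delta(\sZ\Sigma^0)\|_2\lesssim\|\Delta\sZ\|_2+\|\varphi_N\sZ\|_2 .
\]
The right side has BMO norm $\lesssim\epsilon_N$, by \eqref{eq:T1} and because $\sZ$ is labelwise BMO. Since $\Delta Y_T=0$, Lemma~\ref{lem:energy}(i) proves \eqref{eq:T2}.

\medskip
\noindent\emph{Step 3: the scalar component.}
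Apply $\Delta\langle x,y\rangle=\langle\Delta x,y^N\rangle+\langle x,\Delta y\rangle$ to each term of $\ell$. By the product rule and Steps~1--2, every entry of these scalar products other than $Z^Y$ is bounded in the limit and has an $L^2$ error $\lesssim\epsilon_N$. Its finite counterpart is therefore bounded in $L^2$. Hence
\[
|\ell|\lesssim1+\|Z^Y\|_2,\qquad
|\Delta\ell|\lesssim\epsilon_N\big(1+\|Z^Y\|_2\big)+\|\Delta Z^Y\|_2 .
\]
Thus $\ell,\ell^N\in H^2$ and $\|\Delta\ell\|_\BMO\lesssim\epsilon_N$. The local martingale $\lambda+\int_0^\cdot\ell\,dt$ is of class~(D) and has a square-integrable terminal value, so $(\lambda,Z^\lambda)\in S^2\times H^2$. The same holds for $(q^N,Z^{q,N})$. Lemma~\ref{lem:energy}(i) proves \eqref{eq:T3}.

Finally, the $S^\infty$ and BMO norms dominate the $S^2$ and $H^2$ norms, which gives \eqref{eq:source}.
\end{proof}

\begin{Remark}[The additional conditions of \cite{Ahmed}]
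The hypothesis (A-row/col) asks for second moments of the suprema of $|Y|$ and of the row and column $L^2$ norms of $\bar K$. It follows from Lemma~\ref{lem:limit}. The modulus in \eqref{eq:rates} is defined by
\[
(d_N^{\rm diag})^2=\E\Big[\sup_t\|\mathbf 1_{\Dc_N}\bar K_t\|_2^2+\int_0^T\|\mathbf 1_{\Dc_N}Z_t^{\bar K}\|_2^2\,dt\Big].
\]
Step~2 of the proof of that lemma, with $\varphi=\mathbf 1_{\Dc_N}$, gives $d_N^{\rm diag}\lesssim N^{-1/2}$.
\end{Remark}

\begin{Remark}[Algebraic rates]
In the setting of Theorem~\ref{thm:main}, suppose that the continuum data are Lipschitz, uniformly in $(t,\omega)$, on the intervals and rectangles of a fixed finite partition. Suppose also that the finite data are their values at the grid points. The sampling errors are then $O(h)$ outside a deterministic set of measure $O(h)$, so we may take $\epsilon_N\lesssim N^{-1/2}$. This order cannot be improved in general: if $G^H\equiv\Id$, then $\|\bar K_T^N-\bar K_T\|_2\ge N^{-1/2}$, because $\bar K^N$ vanishes on $\Dc_N$.
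\end{Remark}

\section{Convergence of the optimal trajectories and values}\label{sec:states}

This section is an application of Theorem~\ref{thm:main}. Let $\xi$ be a square-integrable function of $U$ and of an independent uniform variable $\vartheta$, with $(U,\vartheta)$ independent of the noises. Given a state process $X$, a pair $\sM=(a,G)$ and a vector field $y$, write
\[
\mathcal A_t[\sM,y](u,x)=a_t(u)x+(T_{G_t}\bar X_t)(u)+y_t(u).
\]
Set $\Phi=O^{-1}\sU$ and $\gamma=O^{-1}\Gamma$, and similarly with a superscript $N$. Let $X$ and $X^N$ be the square-integrable states, started from $\xi$ and $\xi^N$, under the feedbacks
\[
\alpha_t=-\mathcal A_t[\Phi,\gamma](U,X_t),\qquad
\alpha^N_t=-\Phi_t^NX_t^N-\gamma_t^N .
\]
Define
\[
V_0=\E\big[\xi^\top\mathcal A_0[\sP,2Y](U,\xi)\big]+\lambda_0,\qquad
V_0^N=\E\langle\xi^N,\sP_0^N\xi^N+2Y_0^N\rangle+q_0^N .
\]
In the setting of \cite[Sections~6--7]{Ahmed}, these are the optimal controls and values given by completion of squares. We use only the displayed formulas.

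\begin{Assumption}[Cellwise coupling and moments]\label{ass:coupling}
The variables $U_i,\vartheta_i,W^i$ ($i\le N$) and $W^0$ are independent, with $U_i$ uniform on $I_i$ and $\vartheta_i$ distributed as $\vartheta$. The copy $(\widetilde X^i,\widetilde\alpha^i)$ is obtained from $(X,\alpha)$ by replacing $(U,\vartheta,W)$ with $(U_i,\vartheta_i,W^i)$, keeping $W^0$ and $\bar X$. The family $(\xi^N,(U_i,\vartheta_i)_i)$ is independent of the Brownian motions, $\xi^N$ is square-integrable, and $\varepsilon_{\xi,N}^2:=\E\|\xi^N-\widetilde X_0\|_2^2\to0$. Finally,
\[
\theta_0+\E\int_0^T\theta_t\,dt<\infty,\qquad\text{where}\qquad
\theta_t=\esssup_{u\in I}\E\big[|X_t|^2\mid\Fc_t^0,U=u\big].
\]
\end{Assumption}

The last condition follows from the hypothesis $\E[\Theta_*]<\infty$ of \cite[Section~10]{Ahmed}, since the variable $\Theta_*$ defined there dominates $\theta_0$ and $\esssup_t\theta_t$.

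\begin{Theorem}[States, controls and values]\label{thm:states}
Under the hypotheses of Theorem~\ref{thm:main} and Assumption~\ref{ass:coupling},
\[
\E\sup_{t\le T}\|X_t^N-\widetilde X_t\|_2^2+\E\int_0^T\|\alpha_t^N-\widetilde\alpha_t\|_2^2\,dt+|V_0^N-V_0|^2
\lesssim\varepsilon_{\xi,N}^2+\epsilon_N^2 .
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: affine expressions.} Let $(\sM,y)$, with $\sM=(a,G)$, be one of
\[
(\Phi,\gamma),\qquad(\sB-C\Phi,A-C\gamma),\qquad(\sE-F\Phi,D-F\gamma),\qquad(0,\Sigma^{0,k}),\qquad(\sP,2Y).
\]
The a priori bounds give $\|\sM^N\|_\op+\|\sM\|_\infty\lesssim1$. Theorem~\ref{thm:main}, \eqref{eq:gainerror}, \eqref{eq:affineerror} and the product rule give $\|\Delta\sM\|_2+\|\Delta y\|_2\lesssim\epsilon_N$. In particular $\|G^N\|_2\lesssim1$. Set
\[
\delta_t^i=(\sM_t^NX_t^N+y_t^N)_i-\mathcal A_t[\sM,y](U_i,\widetilde X_t^i).
\]
Since $h\,\E_t\widetilde X^j_t=\int_{I_j}\bar X_t$, we have
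\[
\delta^i=\big(\sM^N(X^N-\widetilde X)\big)_i+\Delta a(U_i)\widetilde X^i
+h\sum_jG_{ij}^N(\widetilde X^j-\E_t\widetilde X^j)+(T_{\Delta G}\bar X+\Delta y)(U_i).
\]
Apply $h\sum_i\E_t|\cdot|^2$ to each term. The second gives at most $\theta_t\|\Delta a\|_2^2$. The third gives at most $h\theta_t\|G^N\|_2^2$, because the $\widetilde X^j_t$ are independent given $\Fc_t^0$. The fourth gives at most $2\theta_t\|\Delta G\|_2^2+2\|\Delta y\|_2^2$. Therefore
\begin{equation}\label{eq:delta}
\E\|\delta_t\|_2^2\lesssim\E\|X_t^N-\widetilde X_t\|_2^2+\epsilon_N^2(1+\E\theta_t).
\end{equation}
This holds for a.e.\ $t$. For $(\sP,2Y)$ it also holds at $t=0$, since the bounds on these processes hold at all times.

\emph{Step 2: states and controls.} The second, third and fourth choices of $(\sM,y)$ give the drift and diffusion coefficients of $X^N-\widetilde X$. By Doob's inequality for each agent and \eqref{eq:delta}, the function $\psi(t)=\E\sup_{s\le t}\|X_s^N-\widetilde X_s\|_2^2$ satisfies
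\[
\psi(t)\lesssim\varepsilon_{\xi,N}^2+\epsilon_N^2+\int_0^t\psi(s)\,ds .
\]
Gronwall's lemma bounds the state error. The first choice has $\delta=\widetilde\alpha-\alpha^N$, so \eqref{eq:delta} then bounds the control error.

\emph{Step 3: values.} Take the last choice and set $w_i=\mathcal A_0[\sP,2Y](U_i,\widetilde X_0^i)$. Averaging over the cells gives $V_0=\E\langle\widetilde X_0,w\rangle+\lambda_0$. Hence
\[
V_0^N-V_0=\E\langle\xi^N,\delta_0\rangle+\E\langle\xi^N-\widetilde X_0,w\rangle+q_0^N-\lambda_0 .
\]
Since $\E\|\xi^N\|_2^2+\E\|w\|_2^2\lesssim1$, we conclude by Cauchy--Schwarz, \eqref{eq:delta} and \eqref{eq:T3}.
\end{proof}

\section{Conclusion}

Written in terms of pairs, the finite and continuum Riccati systems differ only through their data and the map $\pi_N$. Under Assumption~\ref{ass:main}, the limiting solution is bounded, so $\pi_N$ changes its driver by $O(N^{-1/2})$. The product rule and the energy estimate then give convergence with deterministic error bounds. The argument uses the boundedness of the limiting kernels, as does \cite{Ahmed}, and does not cover limiting kernels that are only square-integrable.

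\end{document}
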